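\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\RB}{\widetilde{R}_{n}(\Phi_{n}^{B})}
\newcommand{\RCV}{\widehat{R}_{CV}^{Out}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pf}{\noindent{\bfseries Proof. }}
\newcommand{\eop}{\hfill$\Box$\bigskip}

\begin{document}

\title{Limits of estimating a subagged classifier by cross-validation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this article, we determine how accurately cross-validation estimates the
generalization error of a subagged empirical risk minimizer in binary
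classification. Let $V$ be the VC-dimension, $r\leq1/2$ the best error in the
class and $p$ the fraction of observations left out. For both $k$-fold
($k\geq3$) and leave-$\upsilon$-out subagging, the gap between the error and
its estimate need not vanish as the sample grows. Its worst limiting value is
of exact order $r\min(1,pV\ln(1/r))$. The lower bound comes from two explicit
finite examples. The upper bound is a second-order stability property: one
voter may disagree with the full-sample minimizer with probability of order
$\sqrt{p}$, but the vote does so with probability $O(pV)$.

\bigskip

\noindent It follows that the worst limiting excess risk of subagging is of
order $\min(1,pV)$. Finally, we compute the largest factor by which subagging
can multiply the limiting expected error. It is $2$ for leave-$\upsilon$-out,
$9/8$ for three folds and about $1.29$ for ten folds.
\end{abstract}

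\section{Introduction and motivation}

\noindent A classifier guesses a label $Y\in\{-1,1\}$ from an input $X$. Given
a class $\mathcal{C}$ of classifiers and $n$ i.i.d.\ examples, empirical risk
minimization (ERM) picks a member of $\mathcal{C}$ with the fewest mistakes. If
$\mathcal{C}$ has finite VC-dimension, the generalization error of ERM tends to
the best error $r$ in the class, whatever the distribution.

\bigskip

\noindent Subagging reruns the algorithm on subsamples, each of which leaves
out a fraction $p$ of the examples, and takes a majority vote. Cornec
\cite{COR10} proposed to assess the error $\RB$ of this vote with no further
training. Each voter is tested on the examples it has not seen, and the results
are averaged into an estimate $\RCV$. For classification, he bounds
\begin{equation}\label{eq:form}
\Pr(\RB-a\RCV\geq\varepsilon)
\end{equation}
by a Hoeffding-type term and, for ERM, by a Vapnik-type term. The inequalities
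are printed with $a=1/2$. This is a slip, as a class with one classifier shows,
and his counting argument gives $a=2$. Two questions remain. \textit{Can the
factor $2$ be lowered for ERM, whose voters are all nearly optimal and may
share most of their data? How far can the error of the vote be from its
estimate, and from the error of ERM itself?}

\bigskip

\noindent\cite{BRE96} already observed that voting can degrade a poor
classifier. \cite{BY02} compute Gaussian limits for subagged threshold rules.
The factor $2$ between a vote and its average voter is classical \cite{LST02},
and \cite{THE23} remove it under an assumption on the ensemble. When $r=0$,
\cite{LAR23} proves that bagged ERM is an optimal learner. \cite{HLZ24} ask
about the optimality of such votes when $r>0$, and \cite{AHV25} obtain a
leading term $2.1r$ with a more elaborate aggregation of ERMs. On the side of
stability, \cite{CR06} show that ERM over a Donsker class is asymptotically
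insensitive to changing $o(\sqrt n)$ examples. \cite{SBW24} and \cite{BS26}
bound the effect of a perturbation of the data on a bagged average, but do not
compare the vote with the base algorithm. \cite{NUW25} give lower bounds for
the cross-validation of ERM itself, which vanish as $n$ grows. To our
knowledge, the limiting gap for the subagged vote had not been determined.

\bigskip

\noindent Our \textbf{main result} holds for $k$-fold subagging, where $p=1/k$
and $k\geq3$, and for leave-$\upsilon$-out subagging, where $0<p<1$. For all
$V\geq1$ and $0<r\leq1/2$,
\[
\sup\ \limsup_{n\to\infty}\E\,|\RB-\RCV|\ \asymp\ r\min(1,pV\ln(1/r)).
\]
The supremum is over the classes of VC-dimension at most $V$ and the
distributions with best error $r$, and $\asymp$ hides only absolute constants.
The same proofs give the following.

\begin{itemize}
\item Subagged ERM is inconsistent for every fixed $p$, already for a class of
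three classifiers. Its worst limiting excess risk is of order $\min(1,pV)$.

\item In the limit, the vote and the full-sample ERM disagree with probability
$O(pV)$. Bounding the voters one at a time gives only $O(\sqrt{pV})$.

\item For leave-$\upsilon$-out subagging, $a=2$ is optimal in (\ref{eq:form})
for every $p$. For $k$ folds, the optimal constant in expectation is given by
an explicit binomial formula.
\end{itemize}

\noindent All the limits are taken with the class and the distribution fixed.
Thus the lower bounds apply to any finite-sample inequality whose remainder
vanishes with $n$. For the upper bound, we claim no rate of convergence in $n$.

\bigskip

\noindent Section 2 sets the notations. Section 3 proves the upper bound, first
for Gaussian processes and then for ERM. Section 4 gives the examples and the
main result, and Section 5 the optimal constants. Standard facts are gathered
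in the Appendices.

\section{Main notations}

\noindent We keep the notations of \cite{COR10} where possible. The learning
set consists of $n$ independent copies of $Z=(X,Y)\sim\PP$. To a classifier
$\phi$ we associate its loss $\psi(x,y)=1\{\phi(x)\neq y\}$, and $\mathcal{F}$
is the set of losses of the members of $\mathcal{C}$. The training vector
$V_{n}^{tr}\in\{0,1\}^{n}$ is independent of the data, and the test vector is
$V_{n}^{ts}=1_{n}-V_{n}^{tr}$. We write $\PP_{n,V_{n}}$ for the empirical
measure of the subsample selected by $V_{n}$, and $\psi_{V_{n}}$ for the loss
of the classifier trained on it. For the whole sample, we write $\PP_{n}$ and
$\psi_{n}$. The letters $c,C$ denote positive absolute constants, which may
change from line to line.

\begin{definition}[Subagging procedures]
We consider two procedures, and attach to each three parameters $p$, $N$ and
$\sigma$.
\begin{itemize}
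\item $k$-fold, $k\geq3$. The test set is uniform among $k$ folds, whose sizes
differ by at most one. We put $p=1/k$, $N=k$ and $\sigma^{2}=1/(k-2)$.

\item Leave-$\upsilon$-out. The test set is uniform among all the sets of size
$\upsilon_{n}$, where $\upsilon_{n}/n\to p\in(0,1)$. We put $N=\infty$ and
$\sigma^{2}=p/(1-p)$.
\end{itemize}
In both cases, $p\leq\min(1,\sigma^{2})\leq3p$.
\end{definition}

\noindent A tied vote is settled by a fair coin. Accordingly, we put
\[
m_{\infty}(w):=1\{w>1/2\}+\tfrac12\,1\{w=1/2\},\qquad
m_{k}(w):=\E\,m_{\infty}(\mathrm{Bin}(k,w)/k).
\]

\begin{definition}[Subagged classifier and its estimate]
Let $W_{n}:=\E_{V_{n}^{tr}}\psi_{V_{n}^{tr}}$ be the proportion of mistaken
voters. The loss of the vote, its generalization error and the
cross-validation estimate are
\[
\psi_{n}^{B}:=m_{\infty}(W_{n}),\qquad\RB:=\PP\psi_{n}^{B},\qquad
\RCV:=\E_{V_{n}^{tr}}\PP_{n,V_{n}^{ts}}\psi_{V_{n}^{tr}}.
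\]
\end{definition}

\noindent We assume that one of the two procedures is used, that $\mathcal{C}$
is countable with VC-dimension at most $V$ for an integer $V\geq1$, and that
$r:=\inf_{\psi\in\mathcal{F}}\PP\psi\in(0,1/2]$. The algorithm is ERM over
$\mathcal{C}$, with any measurable choice among the minimizers. \textbf{These
hypotheses are called $\mathcal{H}$.}

\section{Results for the stability of the subagged classifier}

\subsection{Gaussian framework}

\subsubsection{Notations and definition}

\noindent Let $\K$ be a compact set of $\{0,1\}$-valued functions in
$L^{2}(\PP)$, whose inner product and norm are written $\ip{\cdot}{\cdot}$ and
$|\cdot|$. Let $G,\xi,\xi_{1},\xi_{2},\ldots$ be independent centered Gaussian
processes on $\K$ with covariance $\ip{\psi}{\psi'}$. We suppose that they have
continuous paths. We write $\psi_{g}$ for the maximizer of a path $g$ on $\K$,
which is almost surely unique by Theorem \ref{th:KP}. Let $\delta$ be the
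diameter of $\K$ and let
\[
\omega^{2}:=\E\sup_{\psi\in\K}G(\psi)^{2}.
\]
Since $|\psi|\leq\omega$ on $\K$, we have $\delta\leq2\omega$.

\begin{definition}[Gaussian vote]
For $s\geq0$, put $u_{s}(g,z):=2\E\,\psi_{g+s\xi}(z)-1$ and
$U_{s}:=u_{s}(G,Z)$, where $Z\sim\PP$ is independent of the processes.
\end{definition}

\noindent Thus $U_{0}\in\{-1,1\}$ records the value of the unperturbed
maximizer at $Z$. The vote at noise level $\sigma$ supports this value with
margin $U_{0}U_{\sigma}$.

\subsubsection{Results}

\begin{theorem}[Second-order stability]\label{th:gauss}
For all $\sigma>0$,
\begin{equation}\label{eq:first}
\Pr(\psi_{G+\sigma\xi}(Z)\neq\psi_{G}(Z))\leq\sigma\delta\omega.
\end{equation}
Furthermore, for all $0\leq\tau<1/2$, with $\bar\sigma:=\min(1,\sigma)$,
\begin{equation}\label{eq:second}
\Pr(U_{0}U_{\sigma}\leq\tau)\leq C\omega^{2}\bar\sigma(\bar\sigma+\tau).
\end{equation}
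\end{theorem}

\begin{remark}
The vote smooths the set $\{g:\psi_{g}(z)=1\}$ by a Gaussian kernel and
thresholds the result at $1/2$. This is one step of the scheme of \cite{MBO94},
which moves a smooth boundary by about $\sigma^{2}$ times its mean curvature.
The proof bounds a substitute for this curvature, on average over $z$. Gaussian
integrals over the faces of a single polytope are bounded in \cite{NAZ03} and
\cite{FKLZ23} through the number of its facets, whereas our bound involves only
$\omega$. The divergence-free matrix of Step 1 is the Newton tensor of
\cite{REI73}. Step 3 is Rice's formula along the Maurey--Pisier rotation
\cite{PIS86}.
\end{remark}

\pf It is enough to treat a finite $\K$. Indeed, along increasing finite
subsets with dense union, the maximizers converge almost surely in
$L^{2}(\PP)$, so $U_{0}$ and $U_{\sigma}$ converge in probability. Then
(\ref{eq:first}) passes to the limit. So does (\ref{eq:second}), if we apply it
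with $\tau'>\tau$ and let $\tau'$ decrease to $\tau$.

We identify the span of $\K$ with $\mathbb{R}^{D}$. Then $G$ is a standard
Gaussian vector, with density $\varphi$, and $G(\psi)=\ip{G}{\psi}$. Put
\[
F(g):=\max_{\psi\in\K}\ip{g}{\psi},\qquad F_{s}(g):=\E F(g+s\xi).
\]
Almost everywhere, $\nabla F(g)=\psi_{g}$, and $\psi_{\lambda g}=\psi_{g}$ for
$\lambda>0$. To each unordered pair $\{\psi,\psi'\}$ in $\K$ we associate
\[
e:=\psi-\psi',\qquad v:=e/|e|,\qquad S:=\{z:\psi(z)\neq\psi'(z)\},
\]
so that $\PP(S)=|e|^{2}$, and the facet
\[
\Gamma:=\{g:\ip{g}{\psi}=\ip{g}{\psi'}=F(g)\}\subset v^{\perp}.
\]
Three distinct indicators are never collinear, so two facets meet in
codimension at least two. The symbol $\int\ldots d\gamma$ denotes the sum, over
all the pairs, of the integrals over $\Gamma$ against $\varphi$ times the
$(D-1)$-dimensional Lebesgue measure. Inside it, $e$, $v$ and $S$ refer to the
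current pair. We proceed in five steps.

\bigskip

\noindent\textit{Step 1: total curvature.} For $g\in\Gamma$ and $s>0$, let
$\kappa_{s}(g)\geq0$ be the trace of $\nabla^{2}F_{s}(g)$ on $v^{\perp}$. We
show that
\begin{equation}\label{eq:curv}
\int|e|\,d\gamma\leq\omega\qquad\text{and}\qquad
\int|e|\,\kappa_{s}\,d\gamma\leq\omega^{2}.
\end{equation}
Let $T$ be a smooth bounded field of symmetric matrices such that
$\operatorname{div}(T\chi)=0$ for every constant vector $\chi$. On the cone
where $\psi$ is the maximizer, apply the divergence theorem to $\varphi T\psi$.
Its divergence is $-\varphi\ip{g}{T\psi}$, and the outer normal on $\Gamma$ is
$-v$. Summing over the cones, we get
\begin{equation}\label{eq:div}
\int|e|\ip{Tv}{v}\,d\gamma=\E\ip{G}{T(G)\psi_{G}}.
\end{equation}
For $T=\mathrm{Id}$, the right side is $\E F(G)\leq\omega$.

Now take $T=(\Delta F_{s})\mathrm{Id}-\nabla^{2}F_{s}$. It is admissible
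because derivatives commute, and $\ip{Tv}{v}=\kappa_{s}$. The right side of
(\ref{eq:div}) becomes
\[
\E[F(G)\Delta F_{s}(G)]-\E\ip{\nabla^{2}F_{s}(G)G}{\psi_{G}}.
\]
By Gaussian integration by parts, the first expectation equals
\[
\E[F(G)\ip{G}{\nabla F_{s}(G)}]-\E\ip{\psi_{G}}{\nabla F_{s}(G)}.
\]
This is at most $\omega^{2}$, since $\nabla F_{s}$ lies in the convex hull of
$\K$ and indicators have nonnegative inner products. The second expectation is
the derivative at $\lambda=1$ of
\[
\E\ip{\psi_{\lambda G+s\xi}}{\psi_{G}}
=\E\ip{\psi_{\varrho G+\sqrt{1-\varrho^{2}}\xi}}{\psi_{G}},\qquad
\varrho=\lambda/\sqrt{\lambda^{2}+s^{2}}.
\]
By the Hermite expansion of $g\mapsto\psi_{g}$, this is a power series in
$\varrho$ with nonnegative coefficients. The derivative is therefore
nonnegative, and (\ref{eq:curv}) follows.

\bigskip

\noindent\textit{Step 2: flatness near a facet.} Fix a pair and $g\in\Gamma$.
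Let $\xi^{\perp}$ be the projection of $\xi$ on $v^{\perp}$. Put
$\psi^{t}:=\psi$ for $t>0$ and $\psi^{t}:=\psi'$ for $t\leq0$. We show that
\begin{equation}\label{eq:flat}
\Lambda_{s}(g):=\E\int_{\mathbb{R}}
\PP\bigl(S\cap\{\psi_{g+s\xi^{\perp}+tv}\neq\psi^{t}\}\bigr)\,dt
\ \leq\ Cs^{2}|e|\,\kappa_{s}(g).
\end{equation}
Let $\bar\psi:=(\psi+\psi')/2$. For $h\in v^{\perp}$ and $t\in\mathbb{R}$,
define
\[
f(h,t):=F(g+h+tv)-\ip{g+h+tv}{\bar\psi}-|t|\,|e|/2.
\]
The two subtracted terms add up to $\ip{g+h+tv}{\psi^{t}}$, so $f\geq0$. Write
$\chi:=\psi_{g+h+tv}$. At each point of $S$, $\chi$ equals either $\psi$ or
$\psi'$. Hence, almost everywhere,
\[
\partial_{t}f=\ip{\chi-\psi^{t}}{v}
=-\sgn(t)\,\PP(S\cap\{\chi\neq\psi^{t}\})/|e|.
\]
Thus $f(h,\cdot)$ is nondecreasing for $t<0$ and nonincreasing for $t>0$. As
$f(0,0)=0$, we obtain
\begin{equation}\label{eq:uni}
f(0,t)=0\ \text{ for all }t,\qquad
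\Lambda_{s}(g)\leq2|e|\,\E f(s\xi^{\perp},0).
\end{equation}

Next, $b:=\ip{\chi-\bar\psi}{v}$ lies in $[-|e|/2,|e|/2]$, and is nondecreasing
in $t$ because $F$ is convex. So, for a given $h$, we have $tb\geq0$ on at
least one of the two half-lines. On this half-line,
\[
|\partial_{t}f|=|e|/2-|b|\leq|\chi-\bar\psi|-|b|\leq|\nabla_{h}f|.
\]
Here we used that $\chi-\bar\psi=\pm1/2$ on $S$, and that $\nabla_{h}f$ is the
projection of $\chi-\bar\psi$ on $v^{\perp}$. It follows that
\begin{equation}\label{eq:trace}
f(h,0)\leq\frac1s\int_{-s}^{s}\bigl(f(h,t)+s|\nabla_{h}f(h,t)|\bigr)\,dt.
\end{equation}

For fixed $t$, the function $f(\cdot,t)$ is convex, nonnegative and zero at the
origin. Therefore $\ip{h}{\nabla_{h}f(h,t)}\geq f(h,t)$, and for all
$h'\in v^{\perp}$,
\[
\ip{h'}{\nabla_{h}f(h,t)}_{+}\leq f(h',t)+\ip{h}{\nabla_{h}f(h,t)}-f(h,t).
\]
Take for $h,h'$ two independent copies of $s\xi^{\perp}$, and put
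$J(t):=\E\ip{h}{\nabla_{h}f(h,t)}$. The last two inequalities give
\[
\E f(h,t)\leq J(t),\qquad s\,\E|\nabla_{h}f(h,t)|\leq\sqrt{2\pi}\,J(t).
\]
By (\ref{eq:trace}) and Gaussian integration by parts, we conclude that
\begin{align*}
\E f(s\xi^{\perp},0)&\leq\frac Cs\int_{-s}^{s}J(t)\,dt\leq C\,\E J(s\ip{\xi}{v})\\
&=C\,\E\ip{s\xi^{\perp}}{\nabla F(g+s\xi)}=Cs^{2}\kappa_{s}(g).
\end{align*}
With (\ref{eq:uni}), this proves (\ref{eq:flat}).

\bigskip

\noindent\textit{Step 3: crossings.} Suppose that $G$ is a linear combination
of three independent standard Gaussian vectors $A,A',\zeta$. Let
$A_{\alpha}:=A\cos\alpha+A'\sin\alpha$, with derivative $A_{\alpha}'$. Write
$G=\lambda_{1}A_{\alpha}+\lambda_{2}A_{\alpha}'+\lambda_{3}\zeta$, where
$\lambda_{1},\lambda_{2}$ depend on $\alpha$. For every measurable set $B$,
\begin{multline}\label{eq:rice}
\Pr\bigl((G,Z)\in B,\ \psi_{A_{0}}(Z)\neq\psi_{A_{\alpha_{1}}}(Z)\bigr)\\
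\leq\int_{0}^{\alpha_{1}}\!\!\int\E\bigl[1_{S}(Z)\,|\ip{A'}{v}|\,
1_{B}(\lambda_{1}g+\lambda_{2}A'+\lambda_{3}\zeta,Z)\bigr]\,d\gamma(g)\,d\alpha.
\end{multline}
Indeed, on the event of the left side, the arc $(A_{\alpha})$ meets a facet
$\Gamma$ for which $Z\in S$. Then $(A,A')$ lies in the image of
$[0,\alpha_{1}]\times\Gamma\times\mathbb{R}^{D}$ under
\[
(\alpha,g,g')\mapsto(g\cos\alpha-g'\sin\alpha,\ g\sin\alpha+g'\cos\alpha).
\]
This map has Jacobian $|\ip{g'}{v}|$, and the Gaussian density at the image
point is $\varphi(g)\varphi(g')$. The area formula gives (\ref{eq:rice}).

Take $A=G$, $A'=\xi$, $\alpha_{1}=\arctan\sigma$, and for $B$ the whole space.
The right side of (\ref{eq:rice}) is at most
$\sigma\int|e|^{2}d\gamma\leq\sigma\delta\omega$. This proves (\ref{eq:first}).

\bigskip

\noindent\textit{Step 4: two neighboring noise levels.} Let $0<s\leq1$ and
\[
B:=\{(g,z):\ u_{s/2}(g,z)\,u_{s}(g,z)\leq0\ \text{ or }\ |u_{s}(g,z)|\leq\tau\}.
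\]
We show that
\begin{equation}\label{eq:scale}
\Pr((G,Z)\in B)\leq C\omega^{2}s(s+\tau).
\end{equation}
Join the directions of $(1,s/2,0)$ and $(1,0,s)$ by the shortest arc of the
unit sphere of $\mathbb{R}^{3}$. Use its points, its unit tangents and the unit
normal to its plane as coefficients of $(G,\xi_{1},\xi_{2})$. This defines
$A_{\alpha}$, $A_{\alpha}'$ and $\zeta$ as in Step 3, with $A_{0}$ and
$A_{\alpha_{1}}$ positive multiples of $G+s\xi_{1}/2$ and $G+s\xi_{2}$. The
normal is proportional to $(s,-2,-1)$, and the arc stays within the angle
$\arctan s$ of $(1,0,0)$. Hence
\[
\alpha_{1}\leq2s,\qquad\lambda_{1}\geq\frac{1}{\sqrt2},\qquad
\lambda_{2}^{2}+\lambda_{3}^{2}\leq s^{2},\qquad
\lambda_{3}=\frac{s}{\sqrt{s^{2}+5}}\geq\frac{s}{\sqrt6}.
\]
Given $(G,Z)$, the values $\psi_{A_{0}}(Z)$ and $\psi_{A_{\alpha_{1}}}(Z)$
differ with probability $(1-U_{s/2}U_{s})/2$, which is at least $1/4$ on $B$.
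So the left side of (\ref{eq:rice}) is at least $\Pr((G,Z)\in B)/4$.

To bound the right side, fix $\alpha$, $g\in\Gamma$ and $z\in S$. Write
$\lambda_{1}g+\lambda_{2}A'+\lambda_{3}\zeta=h+tv$ with $h\in v^{\perp}$. Given
$h$ and $\ip{A'}{v}$, which are independent, $t$ has a density bounded by
$1/s$. So the expectation in (\ref{eq:rice}), given $Z=z$, is at most
\begin{equation}\label{eq:leb}
s^{-1}\,\E\,\mathrm{Leb}\{t:(h+tv,z)\in B\}.
\end{equation}
Notice that $2\psi^{t}(z)-1=e(z)\sgn(t)$ for $t\neq0$. If $(h+tv,z)\in B$, then
for at least one $\rho\in\{s/2,s\}$,
\begin{equation}\label{eq:bad}
e(z)\sgn(t)\,u_{\rho}(h+tv,z)\leq\tau.
\end{equation}
For fixed $h$ and $\rho$, put
\[
q(t):=2\Pr\nolimits_{\xi}\bigl(\psi_{h+\rho\xi^{\perp}+tv}(z)\neq\psi^{t}(z)\bigr),
\qquad I:=\int_{\mathbb{R}}q(t)\,dt.
\]
Let $\bar q$ be the convolution of $q$ with the $\mathcal{N}(0,\rho^{2})$
density. Then $\bar q\leq I/\rho$ and $\int\bar q=I$. Comparing the maximizer
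with $\psi^{t}$, we see that the left side of (\ref{eq:bad}) is at least
\[
\Pr(|\mathcal{N}(0,1)|\leq|t|/\rho)-\bar q(t)\ \geq\
\tfrac23\min(1,|t|/\rho)-\bar q(t).
\]
Thus (\ref{eq:bad}) forces $|t|\leq\frac32(\tau\rho+I)$ or $\bar q(t)\geq1/6$.
The set of such $t$ has measure at most $3\tau s+9I$.

It remains to average $I$. The vector $h+\rho\xi^{\perp}$ has the law of
$\lambda_{1}(g+\tilde\rho\,\xi^{\perp})$, where
\[
\tilde\rho:=(\lambda_{2}^{2}+\lambda_{3}^{2}+\rho^{2})^{1/2}/\lambda_{1}\leq2s
\]
depends neither on the facet nor on $g$. By scale invariance and
(\ref{eq:flat}),
\[
\E[1_{S}(Z)I]=2\lambda_{1}\Lambda_{\tilde\rho}(g)\leq
Cs^{2}|e|\,\kappa_{\tilde\rho}(g).
\]
We insert this in (\ref{eq:leb}) and (\ref{eq:rice}), and use (\ref{eq:curv}).
We get
\[
\Pr((G,Z)\in B)\leq\frac{C\alpha_{1}}{s}\,(\tau s\delta\omega+s^{2}\omega^{2}),
\]
which implies (\ref{eq:scale}).

\bigskip

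\noindent\textit{Step 5: conclusion.} Let $\sigma\leq1$. Almost surely,
$U_{s}\to U_{0}$ as $s\to0$. So if $U_{0}U_{\sigma}\leq\tau$, then either
$|U_{\sigma}|\leq\tau$, or $U_{s/2}U_{s}\leq0$ for some $s=2^{-j}\sigma$ with
$j\geq0$. We apply (\ref{eq:scale}) to the first event, and (\ref{eq:scale})
with $\tau=0$ to the others. The geometric series gives (\ref{eq:second}). If
$\sigma>1$, Markov's inequality suffices:
\[
\Pr(U_{0}U_{\sigma}\leq1/2)\leq2\E(1-U_{0}U_{\sigma})\leq4\delta^{2}\leq16\omega^{2}.
\]
\eop

\subsection{VC framework}

\subsubsection{Notations and definition}

\noindent Suppose that $\mathcal{H}$ holds. From now on, $\K$ is the set of the
$\psi$ in the $L^{2}(\PP)$-closure of $\mathcal{F}$ such that $\PP\psi=r$. By
Theorem \ref{th:VC}, it is nonempty and fits the Gaussian framework, with
\begin{equation}\label{eq:width}
\omega^{2}\leq CVr\ln(1/r).
\end{equation}
We put $W:=\E[\psi_{G+\sigma\xi}\mid G]$. If $N=\infty$, we put $G^{*}:=G$ and
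$W^{*}:=W$. If $N=k$, we put
\[
G^{*}:=G+\frac\sigma k\sum_{j=1}^{k}\xi_{j},\qquad
W^{*}:=\frac1k\sum_{j=1}^{k}\psi_{G+\sigma\xi_{j}}.
\]
In both cases, $\E[\PP m_{\infty}(W^{*})\mid G]=\PP m_{N}(W)$ and $\PP W=r$.

\subsubsection{Results}

\begin{lemma}[Gaussian limit]\label{lem:limit}
Under $\mathcal{H}$, as $n\to\infty$:
\begin{enumerate}
\item $\RCV$, $\PP\psi_{n}$ and $\PP W_{n}$ tend to $r$ in $L^{1}$;

\item $(\psi_{n},W_{n})$ tends to $(\psi_{G^{*}},W^{*})$ in distribution in
$L^{2}(\PP)^{2}$;

\item if $N<\infty$ or if $\mathcal{C}$ is finite, $\RB$ tends to
$\PP m_{\infty}(W^{*})$ in distribution.
\end{enumerate}
\end{lemma}

\pf The first point is the uniform law of large numbers, since the sizes of the
training and test sets tend to infinity.

For the second point, consider the processes $\sqrt n(\PP-\PP_{n,V_{n}})$ for
the whole sample and for $\ell$ training sets. We take all the $\ell=k$
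training sets if $N=k$, and $\ell$ independent ones if $N=\infty$. They cut the
sample into cells whose proportions converge in probability. By Donsker's
theorem in each cell, the processes converge jointly. The limits for two index
sets $I,I'$ have the covariance of the $\PP$-Brownian bridge, multiplied by
\[
\lim\frac{n\,\#(I\cap I')}{\#I\ \#I'}.
\]
If $N=\infty$, this factor is $1+\sigma^{2}$ for a training set with itself,
and $1$ in the other cases. If $N=k$, it is $k/(k-1)$ for a training set with
itself and $k(k-2)/(k-1)^{2}$ for two different ones. The ratio is again
$1+\sigma^{2}$, and the limit for the whole sample is the average of the $k$
others. The bridge $G(\psi)-G(1)\PP\psi$ differs from $G$ by a constant on
$\K$. So, on $\K$, the limits are $G^{*}$ and the $G+\sigma\xi_{j}$, up to a
positive factor and additive constants.

Each ERM maximizes $g_{n}(\psi)-\sqrt n(\PP\psi-r)$ over $\mathcal{F}$, where
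$g_{n}$ is its process. Suppose that $g_{n}\to g$ uniformly, where $g$ is
continuous on the closure of $\mathcal{F}$ and has a unique maximizer
$\psi_{g}$ on $\K$. Compare any maximizer $\chi_{n}$ with an element of
$\mathcal{F}$ at distance at most $1/n$ from $\psi_{g}$. We get
\[
g(\chi_{n})-\sqrt n(\PP\chi_{n}-r)\geq g(\psi_{g})-o(1).
\]
Hence every limit point of $(\chi_{n})$ lies in $\K$ and maximizes $g$ there,
so $\chi_{n}\to\psi_{g}$. By the extended continuous mapping theorem
\cite{VW96}, the $\ell+1$ minimizers converge jointly in distribution. This
settles the case $N=k$. If $N=\infty$, the average of $\ell$ voters is within
$1/\ell$ of $W_{n}$ in mean square, uniformly in $n$. The same is true in the
limit, and we let $\ell\to\infty$.

For the third point, the map $w\mapsto\PP m_{\infty}(w)$ is continuous on the
functions with values in $\{0,1/k,\ldots,1\}$. It is also continuous at every
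$w\in L^{2}(\PP)$ such that $\PP(w=1/2)=0$. If $\K$ is finite,
$u_{\sigma}(\cdot,z)$ is the Gaussian convolution of a function with values
$\pm1$. It is thus real analytic and not identically zero, so $\PP(W=1/2)=0$
almost surely.\eop

\begin{theorem}[The vote agrees with ERM to second order]\label{th:upper}
Under $\mathcal{H}$,
\[
\limsup_{n\to\infty}\E\,\PP|\psi_{n}^{B}-\psi_{n}|\leq CpVr\ln(1/r).
\]
\end{theorem}

\noindent The expectation is the probability that the vote and the full-sample
ERM give different labels to a new input.

\bigskip

\pf By (\ref{eq:width}), it suffices to obtain the bound $Cp\omega^{2}$.

Let $N=\infty$. If $\psi_{n}^{B}\neq\psi_{n}$, then
$(2\psi_{n}-1)(2W_{n}-1)\leq0$. By Lemma \ref{lem:limit} and the portmanteau
theorem, the upper limit is at most $\Pr(U_{0}U_{\sigma}\leq0)$. We conclude by
(\ref{eq:second}).

Let $N=k$. The limit is $\E\,\PP|m_{\infty}(W^{*})-\psi_{G^{*}}|$. By
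(\ref{eq:first}), replacing $G^{*}$ by $G$ costs at most
$\sigma\delta\omega/\sqrt k\leq C\omega^{2}/k$. Given $(G,Z)$, the $k$ signs
$U_{0}(2\psi_{G+\sigma\xi_{j}}(Z)-1)$ are i.i.d.\ with mean
$\mu:=U_{0}U_{\sigma}$. The vote can differ from $\psi_{G}(Z)$ only if their
sum is nonpositive. When $\mu>0$, this has probability at most
$(1-\mu^{2})/(k\mu^{2})$ by Chebyshev's inequality. The event $\{\mu\geq1/2\}$
thus contributes at most $8\E(1-\mu)/k\leq16\delta^{2}/k$. By
(\ref{eq:second}), its complement contributes at most
\[
\int_{0}^{1}\Pr\bigl(\mu<\min(1/2,(kx)^{-1/2})\bigr)\,dx
\leq C\omega^{2}\sigma(\sigma+2k^{-1/2})\leq C\omega^{2}/k.
\]
\eop

\begin{remark}
A single voter is less stable than the vote. If $\K$ has two elements, the left
side of (\ref{eq:first}) equals $\delta^{2}\arctan(\sigma)/\pi$, which is of
order $\delta^{2}\sqrt p$.
\end{remark}

\section{Results for the cross-validated subagged classifier}

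\noindent The lower bounds use classes of $M$ classifiers whose losses
$\chi_{1},\ldots,\chi_{M}$ satisfy $\PP\chi_{j}=r$ and
$\PP\chi_{i}\chi_{j}=r'<r$ for $i\neq j$. We can then write
$G(\chi_{j})=\sqrt{r'}\,g_{0}+\sqrt{r-r'}\,g_{j}$, and so
\begin{equation}\label{eq:pi}
W=\sum_{j=1}^{M}\pi_{j}\chi_{j},\qquad
\pi_{j}:=\Pr\Bigl(j=\arg\max_{1\leq i\leq M}(g_{i}+\sigma g_{i}')\ \Big|\
g_{1},\ldots,g_{M}\Bigr),
\end{equation}
where the $g_{i}$ and $g_{i}'$ are independent standard normal variables.

\begin{example}[Independent mistakes]\label{ex:A}
Let $r\leq\theta<1$, $\mathcal{X}=\{-1,1\}^{M}$ and $\phi_{j}(x)=x_{j}$. The
label $Y$ is uniform. With probability $1-r/\theta$, all the coordinates of $X$
equal $Y$. Otherwise, they equal $-Y$ independently with probability $\theta$.
Here $r'=r\theta$, and the VC-dimension is at most $V$ whenever $M<2^{V+1}$. By
Lemma \ref{lem:limit},
\begin{equation}\label{eq:A}
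\lim_{n\to\infty}\E\RB=\frac r\theta\,\E\,m_{N}\Bigl(\sum_{j}\pi_{j}\epsilon_{j}\Bigr),
\end{equation}
where the $\epsilon_{j}$ are i.i.d.\ Bernoulli$(\theta)$ and independent of
$\pi$.
\end{example}

\begin{example}[Hyperplanes]\label{ex:B}
Let $q\leq1/r$ be a prime, $\mathcal{X}=\mathbb{F}_{q}^{V+1}\cup\{*\}$ and
$Y=1$. With probability $qr$, $X$ is uniform on $\mathbb{F}_{q}^{V+1}$.
Otherwise $X=*$. Choose $M\leq q^{V}$ distinct linear hyperplanes, and let
$\phi_{j}=-1$ exactly on the $j$-th one. Here $r'=r/q$. The VC-dimension is at
most $V$, because among $V+1$ points of a hyperplane, one lies in the span of
the others.
\end{example}

\noindent The vote departs from ERM when three classifiers are nearly tied. Let
$\mathcal{T}$ be the event that three of the weights $\pi_{j}$ are at least
$0.27$. We call these three indices heavy.

\begin{lemma}[Triple near-ties]\label{lem:triple}
For every integer $M_{0}\geq3$, there is an $M$ with $3\leq M\leq M_{0}$ such
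that $\Pr(\mathcal{T})\geq c\min(1,p\ln M_{0})$.
\end{lemma}

\pf Suppose that $g_{1},g_{2},g_{3}$ are within $\sigma/100$ of each other.
After the noise is added, each of them exceeds the other two with probability
at least
\[
\Pr(g_{1}'>\max(g_{2}',g_{3}')+0.01)\geq\frac13-\frac{0.02}{\sqrt{4\pi}}>0.32.
\]
If $\sigma\geq1/2$, this proves the lemma with $M=3$.

If $\sigma<1/2$, take $M:=\min(M_{0},\lfloor e^{1/\sigma^{2}}\rfloor)$, so that
\[
\tfrac12\min(1,p\ln M_{0})\leq\sigma^{2}\ln M\leq1.
\]
Let $Q$ be the standard normal tail function. Define $b_{0}$ by
$Q(b_{0})=1/(100M)$, and put $b:=b_{0}\sqrt{1+2\sigma^{2}}$. Then $b_{0}\geq2$,
$b_{0}^{2}\asymp\ln M$ and $\sigma b_{0}\leq C$. Consider the event
\[
g_{1}\in[b,b+1/b_{0}],\qquad g_{2},g_{3}\in[g_{1},g_{1}+\sigma/100].
\]
These intervals lie in $[b_{0},b_{0}+C/b_{0}]$, where the normal density is at
least $cb_{0}Q(b_{0})$. So the event has probability at least
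$c\sigma^{2}b_{0}^{2}/M^{3}$. Given such $g_{1},g_{2},g_{3}$, the expectation
of $\sum_{j>3}\pi_{j}$ is at most
\[
M\Pr(g_{4}+\sigma(g_{4}'-g_{1}')\geq b)=MQ(b_{0})=0.01.
\]
With conditional probability at least $4/5$, this sum is at most $0.05$, and
then $\pi_{1},\pi_{2},\pi_{3}\geq0.27$. Four weights cannot all reach $0.27$,
so the $\binom M3$ triples give disjoint events. Summing over them, we get
$\Pr(\mathcal{T})\geq c\sigma^{2}\ln M$.\eop

\begin{theorem}[Inconsistency of subagged ERM]\label{th:harm}
For each procedure, each $V\geq1$ and each $0<r\leq1/2$, there are a finite
class and a distribution satisfying $\mathcal{H}$ such that, for every choice
among the empirical minimizers,
\[
\lim_{n\to\infty}\E\RB\geq r+cr\min(1,pV).
\]
\end{theorem}

\pf Take Example \ref{ex:A} with $\theta=2/3$, and with the $M$ given by Lemma
\ref{lem:triple} for $M_{0}=2^{V+1}-1$. Give each index one of three colors,
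uniformly and independently. Let $w_{1},w_{2},w_{3}$ be the total weights of
the colors. Each $1-w_{l}$ has the law of $\sum_{j}\pi_{j}\epsilon_{j}$, and
$m_{N}(1-w)=1-m_{N}(w)$. So (\ref{eq:A}) reads
\[
\lim_{n\to\infty}\E\RB=r+\frac r2\,\E\Bigl[1-\sum_{l=1}^{3}m_{N}(w_{l})\Bigr].
\]
The bracket is nonnegative by Lemma \ref{lem:m}. On $\mathcal{T}$, the heavy
indices receive three different colors with probability $2/9$. In that case
every $w_{l}$ is at most $0.46$, and the bracket is at least $0.04$ by the same
lemma. The limit is thus at least $r+r\Pr(\mathcal{T})/225$.\eop

\begin{theorem}[Limiting error of cross-validation]\label{th:main}
Fix a procedure, $V\geq1$ and $0<r\leq1/2$. Let $\mathcal{E}$ be the supremum
of $\limsup_{n}\E|\RB-\RCV|$ under $\mathcal{H}$. Then
\[
cr\min(1,pV\ln(1/r))\ \leq\ \mathcal{E}\ \leq\ r\min(1,CpV\ln(1/r)).
\]
The same holds if $\RCV$ is replaced by the error $\PP\psi_{n}$ of ERM.
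\end{theorem}

\pf By Lemma \ref{lem:limit}, we may replace $\RCV$ by $r$, $\PP\psi_{n}$ or
$\PP W_{n}$. Since $0\leq m_{\infty}(w)\leq2w$, we have
$|\RB-\PP W_{n}|\leq\PP W_{n}$, and hence $\mathcal{E}\leq r$. The other upper
bound follows from Theorem \ref{th:upper}.

If $r>1/400$, the lower bound follows from Theorem \ref{th:harm}. Otherwise,
Bertrand's postulate gives a prime $q\in[1/(2r),1/r]$, and $q\geq200$. Take
Example \ref{ex:B}, with the $M$ given by Lemma \ref{lem:triple} for
$M_{0}=q^{V}$. On $\mathcal{T}$, the set where at least two heavy classifiers
are wrong has mass at most $3r/q$. Outside this set, $W\leq0.46$. By Lemma
\ref{lem:m},
\[
\PP m_{N}(W)\leq0.96r+3r/q\leq0.975r\qquad\text{on }\mathcal{T}.
\]
Lemma \ref{lem:limit} and Jensen's inequality given $G$ now yield
\[
\lim_{n\to\infty}\E|\RB-r|\geq\E|\PP m_{N}(W)-r|\geq\frac{r}{40}\Pr(\mathcal{T})
\geq cr\min(1,pV\ln q).
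\]
Finally, $\ln q\geq\frac12\ln(1/r)$.\eop

\begin{remark}[Choice of $p$]
By Theorems \ref{th:harm} and \ref{th:main}, the worst limiting excess risk
over all $r\leq1/2$ is of order $\min(1,pV)$. To keep it below a small level
$\eta$, it is necessary and sufficient, up to constants, that $p\leq\eta/V$.
For $k$-fold subagging, this means at least of the order of $V/\eta$ folds.
\end{remark}

\section{Results for the optimal constant}

\noindent We now return to the constant in (\ref{eq:form}). Put
\[
a_{N}:=\sup_{0<\theta\leq1}m_{N}(\theta)/\theta.
\]
Thus $a_{\infty}=2$, $a_{3}=a_{4}=9/8$, $a_{5}=a_{6}\approx1.20$ and
$a_{9}=a_{10}\approx1.29$.

\begin{theorem}[Optimal factor]\label{th:const}
Fix a procedure, $V\geq1$ and $0<r\leq1/2$. With the supremum taken under
$\mathcal{H}$,
\[
a_{N}-Ce^{-cpV}\ \leq\ \sup\ \limsup_{n\to\infty}\frac{\E\RB}{\E\RCV}\ \leq\ a_{N}.
\]
\end{theorem}

\pf The denominator tends to $r$. If $N=\infty$, the upper bound follows from
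$\RB\leq2\PP W_{n}$. If $N=k$, the numerator tends to
$\E\,\PP m_{k}(W)\leq a_{k}\E\,\PP W=a_{k}r$.

For the lower bound, take $M=2^{V}$ in (\ref{eq:pi}). We first show that
\begin{equation}\label{eq:chaos}
\beta:=\E\sum_{j}\pi_{j}^{2}\leq CM^{-p/8}.
\end{equation}
This is the known chaos property of independent Gaussian variables
\cite{CHA14}, and we give a short proof. We may suppose that $M$ exceeds an
absolute constant. The number $\beta$ is the probability that two standard
Gaussian vectors of $\mathbb{R}^{M}$, with coordinatewise correlation
$\varrho=1/(1+\sigma^{2})\leq1-p$, have the same argmax. Put $K:=M^{p/8}$ and
define $x$ by $MQ(x)=K$, so that $x\geq\sqrt{\ln M}$. If the argmax is the
same, then either one of the two maxima is below $x$, or the two vectors add up
to at least $2x$ in some coordinate. As $Q(y)e^{y^{2}/2}$ is decreasing in $y$,
\[
\beta\leq2e^{-K}+MQ\bigl(x\sqrt{2/(1+\varrho)}\bigr)
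\leq2e^{-K}+Ke^{-px^{2}/4}\leq3M^{-p/8}.
\]

Put $t:=\beta^{1/3}$. By Lemma \ref{lem:m}, the supremum defining $a_{N}$ can
be restricted to $(1/2,1)$. Fix $\theta_{0}$ in this interval. If
$\theta_{0}+t\geq1$, then $m_{N}(\theta_{0})/\theta_{0}\leq1+2t$, and a class
with one classifier achieves the ratio $1$. Otherwise, take Example \ref{ex:A}
with $\theta=\theta_{0}+t$. The variable $\sum_{j}\pi_{j}\epsilon_{j}$ has mean
$\theta$ and variance at most $t^{3}/4$. By Chebyshev's inequality and the
monotonicity of $m_{N}$, the limit (\ref{eq:A}) divided by $r$ is at least
\[
\frac{(1-t/4)\,m_{N}(\theta_{0})}{\theta_{0}+t}\geq
\frac{m_{N}(\theta_{0})}{\theta_{0}}-6t.
\]
We take the supremum over $\theta_{0}$ and use (\ref{eq:chaos}).\eop

\begin{remark}
Suppose that (\ref{eq:form}) tends to $0$ for all $\varepsilon>0$, for ERM over
every finite class and under every distribution. Theorem \ref{th:const} then
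forces $a\geq a_{N}$. For leave-$\upsilon$-out subagging, the factor $2$ given
by the argument of \cite{COR10} is therefore optimal, however small $p$ is. The
theorem also bears on the question about weak learners which closes that paper.
For every $p$, there is a problem on which the error of ERM and the estimate
$\RCV$ tend to $0.49$, while the expected error of the leave-$\upsilon$-out
vote tends to more than $0.97$.
\end{remark}

\bigskip

\noindent To sum up, the product $pV$ governs the worst-case effect of
subagging on ERM. When it is small, the vote differs from ERM with probability
$O(pV)$, and cross-validation is accurate to that order and no better. When it
is large, the vote can multiply the error by nearly $a_{N}$ while the estimate
is unchanged. Our example for the factor $\ln(1/r)$ uses an event on which the
vote is better than its estimate. Can this factor also appear when the vote is
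worse, or is the limiting excess risk always $O(rpV)$?

\section{Appendices}

\noindent The first statement gathers the covering bound for VC classes,
Donsker's theorem and Dudley's entropy bound.

\begin{theorem}[{\cite[Sections 2.2, 2.5 and 2.6]{VW96}}]\label{th:VC}
Let $\mathcal{F}$ be the loss class of a countable class of VC-dimension at
most $V$, with $V\geq1$. For $0<\varepsilon\leq1$, its covering number in
$L^{2}(\PP)$ is at most $(C/\varepsilon)^{CV}$, so its closure is compact. The
process $G$ has a continuous version on this closure, and
$\sqrt n(\PP_{n}-\PP)$ converges in distribution in
$\ell^{\infty}(\mathcal{F})$ to the bridge $G(\psi)-G(1)\PP\psi$. For a subset
$\K$ of the closure on which $|\psi|\leq\sqrt r$,
\[
\Bigl(\E\sup_{\psi\in\K}G(\psi)^{2}\Bigr)^{1/2}\leq
C\int_{0}^{\sqrt r}\sqrt{V\ln(C/\varepsilon)}\,d\varepsilon.
\]
\end{theorem}

\begin{theorem}[{Kim and Pollard \cite[Lemma 2.6]{KP90}}]\label{th:KP}
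Consider a Gaussian process with continuous paths on a compact metric space. If
its increments between distinct points have nonzero variance, then almost
surely it attains its maximum at a single point.
\end{theorem}

\noindent We also use the following elementary facts, which go back to
Condorcet.

\begin{lemma}\label{lem:m}
Let $3\leq N\leq\infty$. The function $m_{N}$ is nondecreasing and satisfies
$m_{N}(1-w)=1-m_{N}(w)$. If $w_{1},w_{2},w_{3}\geq0$ add up to $1$, then
$\sum_{l}m_{N}(w_{l})\leq1$. If $w\leq1/2$, then
$m_{N}(w)\leq3w^{2}-2w^{3}\leq w$. In particular, $m_{N}(w)\leq0.96w$ for
$w\leq0.46$.
\end{lemma}

\pf Everything is immediate for $N=\infty$. For $N=k$, the first three
properties follow by averaging over binomial or multinomial frequencies.
Deleting one of $2j$ voters at random breaks ties fairly and changes no other
outcome, so $m_{2j}=m_{2j-1}$. Adding two voters to $2j-1$ gives
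\[
m_{2j+1}(w)-m_{2j-1}(w)=\binom{2j-1}{j}w^{j}(1-w)^{j}(2w-1).
\]
Hence $m_{k}(w)\leq m_{3}(w)=3w^{2}-2w^{3}$ for $w\leq1/2$.\eop

\end{document}
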